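# A short proof of the characterization of weak convergence for smoothed empirical and quantile processes under φ-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Degenhardt, Puri, Sun and van Zuijlen (1996) characterized weak convergence of the kernel smoothed empirical process for stationary φ-mixing sequences with a marginal density and $\sum n^2\varphi(n)^{1/2}<\infty$. Starting, as they do, from the limit theorem for the unsmoothed process, we obtain the characterization from one triangle inequality and a compactness argument. The two processes have the same weak limit exactly when the smoothing bias is uniformly $o(n^{-1/2})$. The bandwidth criterion for second-order kernels and smooth densities follows, and the same inequality handles single points and quantiles. The integral tail conditions of the original paper are sufficient for bounded densities. Their necessity is false in general, and we prove it under explicit additional hypotheses.

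*AMS classification:* Primary 60F05; secondary 62E20; 62G05

*Keywords:* Smoothed empirical processes; Smoothed sample quantiles; Weak convergence; φ-mixing

## 1. Introduction

Consider a strictly stationary sequence $\{X_n,\ n\ge1\}$ whose marginal d.f. $F$ has a density $f$. We assume throughout that
$$|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le\varphi(n)\mathbb P(A)$$
whenever $A\in\sigma(X_i,\ i\le j)$ and $B\in\sigma(X_i,\ i\ge j+n)$, where
$$\sum_{n\ge1}n^2\varphi(n)^{1/2}<\infty. \tag{1.1}$$
Fix a probability density $k$ and positive bandwidths $a_n\to0$, and put $k_n(t)=a_n^{-1}k(t/a_n)$. Convolving the empirical d.f. $F_n$ with $k_n$ gives the smoothed empirical d.f.
$$\widehat F_n(x)=(F_n*k_n)(x)=\int F_n(x-a_nt)k(t)\,dt.$$
For $0<p<1$, write $\xi_p=\inf\{x:F(x)\ge p\}$ and $\hat\xi_{np}=\inf\{x:\widehat F_n(x)\ge p\}$.

For independent observations, asymptotic normality of these estimators goes back to Nadaraya (1964). Almost sure results are due to Winter (1979) and Fernholz (1991), and Ralescu and Sun (1993) characterized asymptotic normality of $\hat\xi_{np}$. Yukich (1992) treated the process $n^{1/2}(\widehat F_n-F)$ for Lipschitz $F$ by means of the condition
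$$\forall\varepsilon>0:\quad n^{1/2}\sup_x\int_{|t|>\varepsilon/\sqrt n}|F(x-t)-F(x)|\,k_n(t)\,dt\to0. \tag{1.2}$$
Van der Vaart (1994) worked with a condition on the bias itself, for processes indexed by classes of functions.

Degenhardt, Puri, Sun and van Zuijlen (1996), cited below as DPSZ, took up the φ-mixing case. They start from Billingsley's limit theorem for the unsmoothed process. Their pointwise theorem uses a time change in $D[0,1]$ and the extended continuous mapping theorem. Their main theorem, on the whole process, also needs an oscillation bound and the arguments for two theorems and a lemma of Yukich. More recently, Beutner and Zähle (2023) proved limit theorems for smoothed processes of dependent data by way of processes indexed by functions of locally bounded variation, extending a method of Radulović and Wegkamp (2017).

In this paper we give a short proof of the main theorem of DPSZ (Theorem 2.3) and of its three companions. We smooth the limiting path, which is uniformly continuous, so no oscillation bound, time change or function class is needed. Necessity then reduces to the fact that a nonzero shift changes the law of a real random variable. Besides Billingsley's theorem, which does not involve smoothing, we use only Skorokhod's representation and elementary facts.

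The ingredients are classical. The separation of the bias appears in DPSZ and earlier work, and the contraction property of convolution is standard in this subject. Skorokhod's representation is used systematically by Shorack and Wellner (1986), and by DPSZ for their quantile process. The proof of Theorem 2.2 begins with the same inversion as in DPSZ, and that of Theorem 2.4 uses the identity behind the lemma of Vervaat (1972). Our contribution is the short route through these ingredients to both directions of each theorem.

Some statements of DPSZ need correction. In particular, their theorem asserts that (1.2) is necessary for every bounded density and every kernel, although their own comments indicate that this fails for second-order kernels. We prove a criterion valid for every density and every kernel. For bounded densities, we show that (1.2) is always sufficient, and necessary when the kernel has a finite nonzero mean.

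Section 2 contains the theorems, numbered as in DPSZ, and a remark explaining the corrections. Section 3 contains the proofs.

## 2. Results

Put $Y_i=F(X_i)$, let $\Gamma_n$ be the empirical d.f. of $Y_1,\dots,Y_n$, and let $\alpha_n(t)=n^{1/2}(\Gamma_n(t)-t)$ for $0\le t\le1$. Theorem 22.1 of Billingsley (1968) states that, under stationarity and (1.1),
$$\alpha_n\xrightarrow{\mathscr L}U\quad\text{in }D[0,1]. \tag{2.1}$$
Here $D[0,1]$ carries the Skorokhod topology, and $U$ is a centered Gaussian process with continuous paths and covariance
$$\mathbb EU(s)U(t)=c_0(s,t)+\sum_{j\ge1}\bigl(c_j(s,t)+c_j(t,s)\bigr),\qquad c_j(s,t)=\mathbb P(Y_1\le s,\ Y_{j+1}\le t)-st.$$
In particular, $U(0)=U(1)=0$. Stationarity is implicit in DPSZ, who use this theorem and this covariance.

Write $\|\cdot\|$ for the supremum norm, and set
$$W=U(F),\qquad\sigma^2(x)=\mathbb EW(x)^2,\qquad\widehat U_n=n^{1/2}(\widehat F_n-F),\qquad b_n=n^{1/2}(F*k_n-F).$$
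Thus $b_n$ is the normalized bias, which is not random. The functions $W$, $\widehat U_n$ and $b_n$ vanish at $\pm\infty$ and belong to $C[-\infty,\infty]$, which carries the uniform metric. We use the following conditions.

- $(\mathrm A_x)$ The density $f$ is continuously differentiable near $x$ with $f'(x)\ne0$. Also $\int tk(t)\,dt=0$ and $\int t^2k(t)\,dt<\infty$.
- $(\mathrm A)$ Condition $(\mathrm A_x)$ holds for some $x$, and $f$ is Lipschitz on $\mathbb R$.
- $(\mathrm B)$ $\int|t|k(t)\,dt<\infty$ and $\int tk(t)\,dt\ne0$.

In both $(\mathrm A_x)$ and (A), DPSZ require $f$ to be differentiable, with $f'$ bounded on the support $\{0<F<1\}$. For $f$ differentiable on $\mathbb R$, this implies the Lipschitz condition. Part (b) of the Remark covers the reading in which $f$ is differentiable only on the support.

**Theorem 2.1.** *Let $x_n\to x\in\mathbb R$ and $\sigma(x)>0$. Then*
$$\widehat U_n(x_n)/\sigma(x)\xrightarrow{\mathrm d}\mathrm N(0,1) \tag{2.2}$$
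*iff $b_n(x_n)\to0$.*

(a) *Under $(\mathrm A_x)$, (2.2) holds iff $n^{1/4}a_n\to0$.*

(b) *Let $\|f\|<\infty$. A sufficient condition for (2.2) is*
$$\forall\varepsilon>0:\quad n^{1/2}\int_{|t|>\varepsilon/\sqrt n}\bigl(F(x_n-t)-F(x_n)\bigr)k_n(t)\,dt\to0. \tag{2.3}$$
*If $f$ is continuous at $x$, then (2.3) is also necessary in each of two cases: when $f(x)>0$ and* (B) *holds, and when*
$$\forall\varepsilon>0:\quad n^{1/2}\int_{|t|\le\varepsilon/\sqrt n}t\,k_n(t)\,dt\to0. \tag{2.4}$$

Every symmetric kernel satisfies (2.4). The corresponding result for a single quantile is as follows.

**Theorem 2.2.** *Suppose that $F$ has derivative $f(\xi_p)>0$ at $\xi_p$ and that $\sigma(\xi_p)>0$. Put $x_n(y)=\xi_p+y\sigma(\xi_p)/(n^{1/2}f(\xi_p))$. Then*
$$n^{1/2}f(\xi_p)(\hat\xi_{np}-\xi_p)/\sigma(\xi_p)\xrightarrow{\mathrm d}\mathrm N(0,1) \tag{2.5}$$
*iff $b_n(x_n(y))\to0$ for every $y\in\mathbb R$.*

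(a) *Under $(\mathrm A_{\xi_p})$, (2.5) holds iff $n^{1/4}a_n\to0$.*

(b) *Let $\|f\|<\infty$. If (2.3) holds with $x_n=x_n(y)$ for every $y$, then (2.5) holds. The converse is true under either set of additional hypotheses in Theorem 2.1(b), with $x=\xi_p$.*

We come to the main theorem.

**Theorem 2.3.** *We have*
$$\widehat U_n\xrightarrow{\mathscr L}U(F)\quad\text{in }C[-\infty,\infty] \tag{2.6}$$
*iff $\|b_n\|\to0$.*

(a) *Under* (A), *(2.6) holds iff $n^{1/4}a_n\to0$.*

(b) *Let $\|f\|<\infty$. Then (1.2) implies (2.6), and under* (B) *the two are equivalent.*

For the last theorem, let $\widehat\Gamma_n=\Gamma_n*k_n$ and take its inverse within the unit interval:
$$q_n(t)=\inf\{x\in[0,1]:\widehat\Gamma_n(x)\ge t\},\qquad\widehat\beta_n(t)=n^{1/2}(q_n(t)-t),\qquad0\le t\le1,$$
with $\inf\emptyset=1$. We regard $\widehat\beta_n$ as an element of the left-continuous version of $D[0,1]$. When its paths are continuous, for example when $k>0$ everywhere, the statement and proof hold equally in $C[0,1]$.

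**Theorem 2.4.** *We have $\widehat\beta_n\xrightarrow{\mathscr L}-U$ iff*
$$m_n:=n^{1/2}\int\min(|t|,1)\,k_n(t)\,dt\to0.$$
*The condition*
$$\forall\varepsilon>0:\quad n^{1/2}\int_{|t|>\varepsilon/\sqrt n}|t|\,k_n(t)\,dt\to0 \tag{2.7}$$
*is sufficient. It is also necessary if $\int|t|k(t)\,dt<\infty$.*

**Remark.** Parts (a)–(c) explain the departures from the statements of DPSZ. Parts (a) and (b) are verified at the end of Section 3.

(a) Necessity in part (b) of Theorems 2.1–2.3 does not follow from $\|f\|<\infty$ alone. Take independent standard normal observations, $a_n=n^{-1/2}$, and any kernel with mean zero. Then (2.2), (2.5) and (2.6) hold, but (1.2) fails. Hence, among kernels with a finite mean, (B) describes exactly those for which (1.2) and (2.6) are equivalent for all bounded densities and all bandwidths. For $k(t)=e^{-t-1}\mathbf 1_{\{t>-1\}}$, condition (2.3) fails as well.

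(b) Suppose that $(\mathrm A_x)$ holds for some $x$, and that $f$ is only assumed to have a bounded derivative on $\{0<F<1\}$. If $f$ tends to zero at every finite endpoint of this interval, its extension by zero is Lipschitz and Theorem 2.3(a) applies. Otherwise, as for the exponential law, (2.6) holds iff $n^{1/2}a_n\to0$.

(c) The unrestricted inverse of $\widehat\Gamma_n$ equals $-\infty$ at $0$, and it is unbounded on $(0,1)$ when $k$ has unbounded support. This is why we use $q_n$. If $\int|t|k(t)\,dt=\infty$, then (2.7) never holds, whereas $m_n\to0$ for sufficiently small bandwidths.

(d) Mixing enters only through (2.1). The theorems therefore also hold for stationary sequences with a marginal density and strong mixing coefficients $O(n^{-r})$, $r>1$, for which (2.1) is given by Rio (2000, Theorem 7.2).

## 3. Proofs

Almost surely $F_n=\Gamma_n(F)$, and hence
$$\widehat U_n=\alpha_n(F)*k_n+b_n. \tag{3.1}$$
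So every statistic in Section 2 is a measurable function of $\alpha_n$, and the theorems concern only the laws of these statistics.

By Skorokhod (1956), weakly convergent laws on a Polish space can be realized by almost surely convergent random elements. Convergence in $D[0,1]$ to a continuous limit is uniform. In view of (2.1), we may therefore assume that $\|\alpha_n-U\|\to0$ a.s.

**Lemma 3.1.** (i) *$\|\widehat U_n-b_n-W\|\to0$ a.s.*

(ii) *If $x_n\to x$ in $[-\infty,\infty]$, then $\widehat U_n(x_n)\xrightarrow{\mathrm d}W(x)$ iff $b_n(x_n)\to0$. The same is true along any subsequence.*

**Proof.** Add and subtract $W*k_n$ in (3.1) to get
$$\|\widehat U_n-b_n-W\|\le\|\alpha_n-U\|+\int\|W(\cdot-a_nt)-W\|\,k(t)\,dt.$$
Each path of $W$ is bounded and uniformly continuous, so the integral tends to zero by dominated convergence. This proves (i).

By (i), along any subsequence on which $b_n(x_n)\to c\in[-\infty,\infty]$, we have $\widehat U_n(x_n)\to W(x)+c$ a.s. This limit has the law of $W(x)$ iff $c=0$, which proves (ii). □

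**Proof of Theorem 2.1.** The first assertion is Lemma 3.1(ii).

(a) Put $R(z,s)=F(z-s)-F(z)+sf(z)$. Since $k$ has mean zero,
$$b_n(z)=n^{1/2}\int R(z,a_nt)k(t)\,dt. \tag{3.2}$$
For $z$ near $x$ and all $s$, we have $|R(z,s)|\le Cs^2$. This follows from Taylor's formula for small $|s|$, and from $|R(z,s)|\le1+|s|f(z)$ otherwise. Taylor's formula also gives $R(x_n,a_nt)/a_n^2\to f'(x)t^2/2$. By dominated convergence,
$$\frac{b_n(x_n)}{n^{1/2}a_n^2}\to\frac{f'(x)}2\int t^2k(t)\,dt\ne0, \tag{3.3}$$
and (a) follows.

(b) The expression in (2.3) equals $b_n(x_n)-I_n$, where
$$I_n=n^{1/2}\int_{|t|\le\varepsilon/\sqrt n}\bigl(F(x_n-t)-F(x_n)\bigr)k_n(t)\,dt.$$
Since $|I_n|\le\varepsilon\|f\|$ and $\varepsilon$ is arbitrary, (2.3) implies $b_n(x_n)\to0$.

Conversely, suppose that $b_n(x_n)\to0$ and that $f$ is continuous at $x$. Then
$$I_n=-f(x)\,n^{1/2}\int_{|t|\le\varepsilon/\sqrt n}t\,k_n(t)\,dt+o(1),$$
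so (2.4) gives (2.3). If $f(x)>0$ and (B) holds, dominated convergence yields
$$\frac{b_n(x_n)}{n^{1/2}a_n}\to-f(x)\int tk(t)\,dt\ne0.$$
Hence $n^{1/2}a_n\to0$, which implies (2.4). □

**Proof of Theorem 2.2.** Fix $y$, and write $x_n=x_n(y)$ and $\sigma=\sigma(\xi_p)$. Since $n^{1/2}(F(x_n)-p)\to\sigma y$, Lemma 3.1(i) gives
$$Z_n:=n^{1/2}(\widehat F_n(x_n)-p)-b_n(x_n)\to W(\xi_p)+\sigma y\quad\text{a.s.}$$
The limit has a continuous d.f., so the d.f.'s of $-Z_n$ converge uniformly. With $\Phi$ the standard normal d.f., we obtain
$$\mathbb P(\hat\xi_{np}\le x_n)=\mathbb P(\widehat F_n(x_n)\ge p)=\mathbb P(-Z_n\le b_n(x_n))=\Phi\bigl(y+b_n(x_n)/\sigma\bigr)+o(1).$$
This tends to $\Phi(y)$ iff $b_n(x_n)\to0$, which is the first assertion. Parts (a) and (b) follow by applying Theorem 2.1 to each sequence $x_n(y)$. □

**Proof of Theorem 2.3.** If $\|b_n\|\to0$, Lemma 3.1(i) gives (2.6).

Conversely, assume (2.6) and choose $x_n$ with $|b_n(x_n)|=\|b_n\|$. Every subsequence has a further subsequence along which $x_n$ converges to some $x\in[-\infty,\infty]$. Along it $\widehat U_n(x_n)\xrightarrow{\mathrm d}W(x)$, because the evaluation map $(g,z)\mapsto g(z)$ is jointly continuous. Lemma 3.1(ii) then gives $b_n(x_n)\to0$ along that subsequence. Hence $\|b_n\|\to0$.

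(a) If $L$ is a Lipschitz constant for $f$, then $|R(z,s)|\le Ls^2/2$ for all $z$ and $s$. So $\|b_n\|=O(n^{1/2}a_n^2)$ by (3.2). Relation (3.3), with $x_n=x$, gives a lower bound of the same order.

(b) The norm $\|b_n\|$ is at most $\varepsilon\|f\|$ plus the expression in (1.2), so (1.2) is sufficient. Now assume (B) and $\|b_n\|\to0$. As $F$ is absolutely continuous, $F'(x)$ exists and is positive at some $x$. By dominated convergence,
$$\frac{b_n(x)}{n^{1/2}a_n}=\int\frac{F(x-a_nt)-F(x)}{a_n}\,k(t)\,dt\to-F'(x)\int tk(t)\,dt\ne0.$$
Thus $n^{1/2}a_n\to0$. The expression in (1.2) is at most $n^{1/2}a_n\|f\|\int|t|k(t)\,dt$, so it tends to zero. □

**Proof of Theorem 2.4.** Apply Lemma 3.1 to the sequence $\{Y_i\}$. Then $F$ is the uniform d.f., $\widehat F_n=\widehat\Gamma_n$, and $W=U$ on $[0,1]$. For this $F$,
$$|F(x-t)-F(x)|\le\min(|t|,1)=F(-t)+1-F(1-t).$$
Integrating against $k_n$ gives
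$$\|b_n\|\le m_n=b_n(0)-b_n(1). \tag{3.4}$$

Suppose that $m_n\to0$. Then a.s. $\widehat U_n\to U$ uniformly on $[0,1]$. We have $\widehat\Gamma_n(q_n(t))=t$ unless $t<\widehat\Gamma_n(0)$ or $t>\widehat\Gamma_n(1)$, in which cases $q_n(t)$ is $0$ or $1$, respectively. Therefore, uniformly in $t$,
$$|\widehat\beta_n(t)+\widehat U_n(q_n(t))|=n^{1/2}|\widehat\Gamma_n(q_n(t))-t|\le|\widehat U_n(0)|+|\widehat U_n(1)|\to0.$$
In particular $\|\widehat\beta_n\|$ stays bounded, so $q_n(t)\to t$ uniformly. Since $U$ is uniformly continuous, the same display gives $\|\widehat\beta_n+U\|\to0$ a.s.

Conversely, suppose that $\widehat\beta_n\xrightarrow{\mathscr L}-U$, and fix $\varepsilon>0$. Since $U$ is continuous and vanishes at both endpoints, $\widehat\beta_n(\varepsilon/\sqrt n)$ and $\widehat\beta_n(1-\varepsilon/\sqrt n)$ tend to zero in probability. The first equals $-\varepsilon$ when $\widehat U_n(0)>\varepsilon$, and the second equals $\varepsilon$ when $\widehat U_n(1)<-\varepsilon$. As $\widehat U_n(0)\ge0\ge\widehat U_n(1)$, both $\widehat U_n(0)$ and $\widehat U_n(1)$ tend to zero in probability. Lemma 3.1(ii) and (3.4) now give $m_n\to0$.

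Finally, $m_n$ is at most $\varepsilon$ plus the expression in (2.7), so (2.7) is sufficient. If $\int|t|k(t)\,dt<\infty$, then $m_n/(n^{1/2}a_n)\to\int|t|k(t)\,dt>0$. In that case $m_n\to0$ forces $n^{1/2}a_n\to0$, and hence (2.7). □

**Proof of the Remark.** (a) The normal density is bounded and Lipschitz, so $|R(z,s)|\le C\min(|s|,s^2)$. With $a_n=n^{-1/2}$, (3.2) gives
$$\|b_n\|\le C\int\min(|t|,a_nt^2)\,k(t)\,dt\to0.$$
Thus (2.2), (2.5) and (2.6) hold.

By dominated convergence, the expression in (1.2), with the supremum replaced by the value at $x=0$, tends to $f(0)\int_{|t|>\varepsilon}|t|k(t)\,dt$. This is positive for small $\varepsilon$. Likewise, the expression in (2.3) tends to $-f(x)\int_{|t|>\varepsilon}tk(t)\,dt$. For the stated exponential kernel and $\varepsilon=1$, this limit is $-2e^{-2}f(x)\ne0$.

(b) The density is Lipschitz and integrable on its support, hence bounded, so $\|b_n\|=O(n^{1/2}a_n)$. If the left endpoint $z$ is finite and $f(z+)>0$, dominated convergence gives
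$$\frac{b_n(z)}{n^{1/2}a_n}\to f(z+)\int_{-\infty}^0|t|k(t)\,dt.$$
The limit is positive because $k$ has mean zero. The right endpoint is treated symmetrically. Thus $\|b_n\|$ has exact order $n^{1/2}a_n$, and the first assertion of Theorem 2.3 applies. □
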